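\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}[section]
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Nash Equilibrium Seeking with Bounded Update Rates Can Form a Cartel at High Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that extremum seeking with bounded update rates, a model-free method for reaching Nash equilibria, can instead converge to a cartel. We fix the rate bounds and take first the frequencies and then the gains large. Consider a Cournot duopoly with a common unit cost, a log-concave profit margin and rate bounds $c_1<c_2$. If the gain ratio lies in $[1,c_2/c_1]$, the firms approach the monopoly output and divide it in the ratio $c_1:c_2$. The convergence is practical and semi-global on the set of all profitable outputs, including the Nash equilibrium itself, and it requires no relation between the probing frequencies or phases. We prove a local version for any number of firms, when the gains are inversely proportional to the rate bounds and one bound is at least five times the sum of the others. A second local result covers Pareto optima of smooth two-player games, under explicit conditions on the payoff derivatives and the gains. The analysis rests on phase locking in place of Lie-bracket averaging.
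\end{abstract}

\section{Introduction}

The players of a noncooperative game can often all do better than they do at a Nash equilibrium. Competing firms, for example, earn more if they jointly restrict output. When decisions are delegated to algorithms, it is therefore important to know whether the algorithms will compete or will find such an arrangement on their own.

Extremum seeking (ES) leads players to a Nash equilibrium using only measurements of their own payoffs \cite{FKB}. Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar \cite{ROKB} proposed doing this with the bounded law of \cite{SK},
\begin{equation}\label{eq:orig}
\dot\theta_i=\sqrt{\alpha_i\omega_i}\,\cos\big(\omega_it-k_iJ_i(\theta)\big).
\end{equation}
Using Lie-bracket averaging \cite{DSEJ}, they obtained local convergence to a neighborhood of the Nash equilibrium in diagonally dominant quadratic games. Ratto et al.\ \cite{RWKBS} showed that a hierarchy of time scales makes the same law select a Stackelberg equilibrium. Global practical stability is known for a single cost with bounded gradient \cite{AP}. In classical ES, a player who knows a rival's probing signal can also displace the equilibrium deliberately \cite{Tang}.

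In all these results the payoffs disturb the probing phase only slightly. For \eqref{eq:orig}, this means that $k_i\dot J_i$ is small compared with $\omega_i$. A real limit on the update rate works against that condition. If $c_i=\sqrt{\alpha_i\omega_i}$ is fixed, the adaptation gain is $c_i^2k_i/(2\omega_i)$, so faster adaptation requires a larger ratio $k_i/\omega_i$. Even in the four-firm simulation of \cite{ROKB}, the coefficient $k_1c_2\,\partial J_1/\partial\theta_2$ is about $149$ at the equilibrium, while $\omega_1=30$.

In this paper, we analyze the unmodified law when $k_i/\omega_i$ is large. Our main theorem concerns Cournot markets with a common unit cost and a log-concave margin. For two firms with $c_1<c_2$ and $1\le k_1/k_2\le c_2/c_1$, the outputs converge, semi-globally and practically, to
\[
\theta_i^\circ=\frac{c_i}{c_1+c_2}\times(\text{monopoly output}).
\]
The gain condition does not involve the demand, and it allows equal gains. Trajectories that start exactly at the Nash equilibrium also end near the cartel. For $N$ firms we prove the corresponding local statement when the products $k_ic_i$ are equal and $c_N\ge5\sum_{j<N}c_j$. A local theorem for smooth two-player games, under derivative and gain conditions, includes price competition.

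The closest result in economics is due to Huck, Normann and Oechssler \cite{HNO}. Their Cournot firms revise outputs simultaneously, repeat a change if it raised their profit, and converge to the joint profit maximum. Collusive outcomes have also been found for Q-learning \cite{Calvano} and traced to correlated experimentation \cite{HMP,BM}. For least-squares pricing, Wu and Zeevi \cite{WZ} find that such outcomes depend on symmetric exploration. Here the firms share no clock, probe at arbitrary large frequencies, and move at unequal speeds. The feedback creates the correlation, and the unequal speeds select the division of the market. Throughout, ``cartel'' describes the outcome and carries no claim about incentives to keep using the algorithm.

The mechanism is phase locking. When the argument of the cosine stays bounded, $J_i$ must follow a ramp of slope $\omega_i/k_i$, as it does by design in sliding-mode optimization \cite{KU}. Not every phase need lock. We prove that the player who is furthest behind its cartel profit always follows its ramp or does better.

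Section~\ref{sec2} describes the games and Section~\ref{sec3} the high-gain regime. Section~\ref{sec4} establishes the locking criteria, and Section~\ref{sec5} proves the stability theorems. Sections~\ref{sec6} and~\ref{sec7} contain examples and conclusions. The Appendix treats passage through the Nash equilibrium, where the locking criteria do not apply.

\section{Problem Formulation}\label{sec2}

Player $i\in\{1,\dots,N\}$ chooses $\theta_i\in\mathbb R$ and measures its own payoff $J_i(\theta)$ without noise. The payoffs are $C^2$ on an open set $\Omega\subset\mathbb R^N$, and $\partial_j$ denotes $\partial/\partial\theta_j$. The rate bounds $c_i>0$ are given, and $w_i=c_i/\sum_jc_j$. Our main class of games is the following.

\begin{assum}[Cournot market]\label{as:cournot}
The payoffs are $J_i=\theta_ip(Q)$, where $Q=\sum_j\theta_j$ and $p$ is the price minus a common unit cost. The function $p$ is $C^2$ on $[0,\bar Q]$ with $p'<0$ and $p(\bar Q)=0$, and $\log p$ is concave on $[0,\bar Q)$. The domain is $\Omega=\{\theta:\theta_i>0\text{ for all }i,\ Q<\bar Q\}$.
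\end{assum}

Linear demand is included. Define
\[
h=-\frac{p(Q)}{p'(Q)},\qquad g=\frac Qh,\qquad \Pi=Qp(Q).
\]
Since $h$ is nonincreasing, $g$ increases strictly from $0$ to $\infty$. The total profit satisfies $\Pi'=p(1-g)$, so it has a unique maximum $\Pi^\circ$ at the monopoly output $Q^\circ$, where $g=1$. The only point of $\Omega$ at which all $\partial_iJ_i$ vanish is the Nash equilibrium $\theta^*$, given by $\theta_i=h$ and $g=N$. The \emph{cartel point} is
\[
\theta^\circ=Q^\circ w .
\]

We measure profits relative to this point by
\[
R_i=\frac{J_i(\theta)}{J_i(\theta^\circ)},\qquad V_0=\min_iR_i,\qquad
P_i=\frac{\theta_i}{w_ih}=\frac{g\,\Pi^\circ}{\Pi}R_i .
\]
Then $\sum_iw_iR_i=\Pi/\Pi^\circ$ and $\sum_iw_iP_i=g$. Hence $V_0\le1$, with equality only at $\theta^\circ$, where every $P_i$ equals $1$. The sets $\{V_0\ge v\}$ with $v>0$ are compact in $\Omega$, and they shrink to $\theta^\circ$ as $v\uparrow1$.

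\section{Bounded Update Rates at High Gain}\label{sec3}

Write $k_i=k\kappa_i$ with fixed $\kappa_i>0$, and allow arbitrary phase offsets $\varphi_i$:
\begin{equation}\label{eq:law}
\dot\theta_i=c_i\cos\big(\omega_it+\varphi_i-k\kappa_iJ_i(\theta)\big).
\end{equation}
Let $\omega=(\omega_1,\dots,\omega_N)$ and $\underline\omega=\min_i\omega_i>0$.

\begin{definition}\label{def:stable}
A point $\theta^\circ$ is \emph{high-gain stable on} an open set $\mathcal B\ni\theta^\circ$ if, for every compact $\mathcal K\subset\mathcal B$ and every $\delta>0$, there are $\omega_0,T,\delta'>0$ with the following property. For each $\omega$ with $\underline\omega\ge\omega_0$ there is $k_0(\omega)$ such that, for all $k\ge k_0(\omega)$ and all offsets, every solution of \eqref{eq:law} starting in $\mathcal K$ remains in $\Omega$ and satisfies
\[
\|\theta(t)-\theta^\circ\|\le\delta\qquad\text{for all }t\ge Tk/\underline\omega .
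\]
If also $\|\theta(0)-\theta^\circ\|\le\delta'$, this bound holds for all $t\ge0$.
\end{definition}

Introduce the real-valued phases $\psi_i=k\kappa_iJ_i(\theta)-\omega_it-\varphi_i+\pi/2$. With the sine taken componentwise, \eqref{eq:law} gives exactly
\begin{equation}\label{eq:phase}
\dot\theta_i=c_i\sin\psi_i,\qquad \dot\psi=kM(\theta)\sin\psi-\omega,\qquad M_{ij}=\kappa_ic_j\,\partial_jJ_i .
\end{equation}

\begin{definition}\label{def:rising}
Player $i$ is \emph{rising} at $\bar\theta$ if there are a neighborhood $U$ of $\bar\theta$ and a constant $C$, both independent of $\omega$ and $k$, with the following property. For each $\omega$, all sufficiently large $k$ and all offsets, every solution that stays in $U$ during $[s,t]$, with $t-s\le1$, satisfies $\psi_i(t)-\psi_i(s)\ge-C$. Equivalently,
\begin{equation}\label{eq:ramp}
J_i(\theta(t))-J_i(\theta(s))\ge\frac{\omega_i(t-s)-C}{k\kappa_i}.
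\end{equation}
\end{definition}

Replacing $\theta$ by $-\theta$ shifts all offsets by $\pi$ and replaces $M$ by $-M$. It does not affect which players are rising.

\begin{lemma}\label{lem:ratchet}
Let $V=\min_i(\lambda_iJ_i+\mu_i)$ with constants $\lambda_i>0$ and $\mu_i$, and let $v_0<v_1$. Suppose that $\{\theta\in\Omega:V\ge v_0\}$ is compact and that, wherever $v_0\le V\le v_1$, every player attaining the minimum is rising. Then there are $\omega_0,\gamma,C>0$ such that, for $\underline\omega\ge\omega_0$ and $k\ge k_0(\omega)$, each solution with $V(\theta(0))\ge v_0$ remains in $\Omega$ and satisfies
\begin{equation}\label{eq:ratchet}
V(\theta(t))\ge\min\Big\{V(\theta(0))+\frac{\gamma\underline\omega t}{k},\ v_1\Big\}-\frac Ck,\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Cover the band $\{v_0\le V\le v_1\}$ by finitely many open balls with closures in $\Omega$. Choose them so that \eqref{eq:ramp} holds in each ball for every player who attains the minimum somewhere in it. The speed is at most $\|c\|$. Hence there is $T_0\in(0,1]$, independent of $\omega$ and $k$, such that a solution lying in the band at time $s$ stays in one ball during $[s,s+T_0]$. On that interval,
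\[
V(\theta(t))-V(\theta(s))\ge\frac{2\gamma\underline\omega(t-s)-C}{k},\qquad 2\gamma=\min_i\frac{\lambda_i}{\kappa_i}.
\]
For $\underline\omega\ge C/(\gamma T_0)$, a full interval raises $V$ by at least $\gamma\underline\omega T_0/k$. Concatenating intervals proves \eqref{eq:ratchet} up to the first time at which $V\ge v_1$. If $V<v_1$ at a later time $t$, let $s<t$ be the last time with $V=v_1$. Then $t-s<T_0$, so $V(\theta(t))\ge v_1-C/k$.
\end{proof}

\section{Phase Locking}\label{sec4}

Fix a matrix $M$. We call index $i$ \emph{locked} for $M$ if there are $\eta,C>0$ such that $\psi_i$ varies by at most $C$ along every $C^1$ curve satisfying
\begin{equation}\label{eq:frozen}
\|\psi'-M\sin\psi\|\le\eta ,
\end{equation}
however long its time interval. This property is unchanged when $M$ is multiplied by a nonzero real number. In the time $kt$, equation \eqref{eq:phase} implies \eqref{eq:frozen} with $M=M(\bar\theta)$ whenever $\theta$ is near $\bar\theta$ and $\|\omega\|/k$ is small. Therefore \emph{a player whose index is locked for $M(\bar\theta)$ is rising at $\bar\theta$}.

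\begin{lemma}\label{lem:row}
If $|M_{ii}|>\sum_{j\ne i}|M_{ij}|$, then $i$ is locked.
\end{lemma}

\begin{proof}
For small $\eta$, the derivative $\psi_i'$ has the sign of $M_{ii}$ where $\sin\psi_i=1$ and the opposite sign where $\sin\psi_i=-1$. Motion in each direction is thus blocked once per period.
\end{proof}

\subsection{Two players}

For a $2\times2$ matrix, put
\[
d_\pm=M_{12}-M_{21}\pm(M_{11}-M_{22}).
\]

\begin{lemma}\label{lem:two}
Suppose that $M_{12},M_{21}>0$, $\det M<0$ and $(M_{11},M_{22})\ne(0,0)$. If $\max\{d_+,d_-\}>0$, then index $2$ is locked. If $\min\{d_+,d_-\}<0$, then index $1$ is locked.
\end{lemma}

\begin{proof}
Exchanging the players reverses the signs of $d_\pm$, so it suffices to prove the first claim. Scale $M$ so that $M_{21}=1$ and write $\psi=(X,Y)$. The vector field $f=M\sin\psi$ becomes
\begin{equation}\label{eq:XY}
X'=q(\sin Y-a\sin X),\qquad Y'=\sin X-b\sin Y,
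\end{equation}
where $q=M_{12}/M_{21}$, $a=-M_{11}/M_{12}$ and $b=-M_{22}/M_{21}$. The substitution
\begin{equation}\label{eq:sym}
(X,Y)\mapsto(\pi-X,\ Y-\pi)
\end{equation}
changes $(a,b)$ into $(-a,-b)$ and exchanges $d_+$ with $d_-$.

Work on the cylinder on which $X$ is taken modulo $2\pi$. A \emph{barrier} is a simple closed piecewise $C^1$ curve around the cylinder on which $\det(\mathsf t,f)$ has one strict sign for all one-sided unit tangents $\mathsf t$. For small $\eta$, curves satisfying \eqref{eq:frozen} cross a barrier in one direction only. Since $f$ is odd, the reflection of a barrier through the origin is a barrier crossed in the opposite vertical direction. The vertical $2\pi$-translates of these two curves bound the motion of $Y$ both ways. It is therefore enough to find one barrier.

The matrix $M$ has an eigenvalue $\lambda>0$ with eigenvector $(1,m_+)$ and a negative eigenvalue with eigenvector $(1,-m_-)$. Here $m_\pm>0$ solve
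\[
M_{12}m-M_{21}/m\pm(M_{11}-M_{22})=0 .
\]
The left side increases with $m$, so $m_\pm<1$ exactly when $d_\pm>0$. With the left eigenvector $\ell=(m_-,1)$ we have
\begin{equation}\label{eq:edges}
\begin{gathered}
\ell\cdot f=\lambda\,\ell\cdot\sin\psi,\qquad (X-Y)'=d_+\sin Y\ \text{ on }X=Y,\\
(X+Y)'=d_-\sin Y\ \text{ on }X+Y=2\pi .
\end{gathered}
\end{equation}
The points $(0,0)$ and $(\pi,\pi)$ are saddles, with linearizations $M$ and $-M$. By \eqref{eq:sym}, there are two cases to consider.

\emph{Case 1: $d_+\le0<d_-$.} Take the zigzag through $(0,0)$, $(\pi,\pi)$ and $(2\pi,0)$, oriented to the right. Since $m_-<1$, we can cut off its two corners by short chords on the lines $\ell\cdot\psi=\epsilon$ and $\ell\cdot(\psi-(\pi,\pi))=-\epsilon$. On both chords, $\ell\cdot f=\lambda\epsilon+O(\epsilon^3)>0$. If $d_+<0$, then \eqref{eq:edges} shows that every piece is crossed strictly upward, and we have a barrier. If $d_+=0$, the diagonal piece is a compact regular orbit arc. Replace it by a nearby arc of the field obtained by rotating $f$ slightly clockwise, joining the same two chord lines. This arc is also crossed strictly upward.

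\emph{Case 2: $d_+,d_->0$.} Then $q>1$. Define
\begin{equation}\label{eq:E}
E=\frac{\cos X}{q}-\cos Y,\qquad\text{so that}\qquad E'=a\sin^2X-b\sin^2Y .
\end{equation}
On the closed curve $\{E=0,\ 0<Y<\pi\}$ we have $\sin Y>0$ and $\sin^2Y\ge\sin^2X$. This curve is a barrier if $|b|>|a|$ or $ab<0$. Otherwise, by \eqref{eq:sym}, we may assume $0\le b\le a$ and $a>0$.

Since $m_+<1$, a stable separatrix of $(\pi,\pi)$ arrives through the triangle $0<X<Y<\pi$. Follow it backward. The field points out of this triangle along its top and diagonal sides, so the backward orbit can leave only through $X=0$. If it never left, monotonicity of $\ell\cdot\psi$ would make it converge to $(0,0)$ or $(0,\pi)$. The unstable direction of $(0,0)$ does not enter the triangle. The point $(0,\pi)$ is a sink, as its linearization has trace $b-qa<0$ and determinant $-\det M>0$. Hence the separatrix meets $X=0$ at a height in $(0,\pi)$.

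Since $m_-<1$, an unstable separatrix of $(\pi,\pi)$ enters the triangle with vertices $(\pi,\pi)$, $(2\pi,\pi)$ and $(2\pi,0)$. There $X'>0$ and $Y'<0$, and by \eqref{eq:edges} the orbit cannot leave through $X+Y=2\pi$. It cannot converge to $(2\pi,0)$, whose stable direction lies outside the triangle. Hence it meets $X=2\pi$ at a height in $(0,\pi)$.

For small $\epsilon>0$, the orbits through $(\pi,\pi-\epsilon)$ follow these two separatrices from $X=0$ to $X=2\pi$. They cannot all be closed on the cylinder. If they were, the return map would be the identity on an interval, and Liouville's formula would give $\oint\operatorname{div}f=0$ on each of them. But $\operatorname{div}f(\pi,\pi)=qa+b>0$, and as $\epsilon\to0$ the time spent near this saddle tends to infinity while the remaining time stays bounded.

Choose an orbit whose end heights differ, and close it by a vertical segment. That segment is transversal, since $X'=q\sin Y>0$ on it. Now replace the orbit by the corresponding orbit of a slightly rotated field, with the sense of rotation chosen to match the sign of $\det(\mathsf t,f)$ on the segment. The resulting closed curve is a barrier.
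\end{proof}

\subsection{Any number of firms}

Under Assumption~\ref{as:cournot}, with $\delta_{ij}$ the Kronecker symbol,
\begin{equation}\label{eq:Mcournot}
M_{ij}=-p\,\kappa_ic_i\,(P_iw_j-\delta_{ij}).
\end{equation}
In particular, Lemma~\ref{lem:row} applies to every firm with $P_i<1$. Put $W=1-w_N$. When $W/w_N\le1/5$, define
\begin{equation}\label{eq:Pbar}
\vartheta=\arcsin\frac{W}{w_N}+2\pi\frac W{w_N}<1.46<\frac\pi2,\qquad
\bar P=\frac1{W+w_N\sin\vartheta}>1 .
\end{equation}

\begin{lemma}\label{lem:many}
Let $M_{ij}=P_iw_j-\delta_{ij}$, where $W/w_N\le1/5$, $0<P_j<\bar P$ for all $j$, and $g=\sum_jw_jP_j>1$. Then $N$ is locked, and so is every $i$ with $P_i<P_N$.
\end{lemma}

\begin{proof}
Put $u=\sum_jw_j\sin\psi_j$ and $\sigma=\sum_jw_j\psi_j$. Under \eqref{eq:frozen},
\[
\psi_j'=P_ju-\sin\psi_j+O(\eta),\qquad \sigma'=(g-1)u+O(\eta).
\]
By \eqref{eq:Pbar}, we can choose $0<\beta_0<\beta_1<\pi/2$ such that
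\begin{equation}\label{eq:gates}
w_N\sin\beta_0>W,\qquad \max_jP_j\,(W+w_N\sin\beta_1)<1,\qquad w_N(\beta_1-\beta_0)>2\pi W .
\end{equation}
Take $\eta$ small. While $|\sin\psi_N|\le\sin\beta_1$, each $P_j|u|$ is uniformly less than $1$. As in Lemma~\ref{lem:row}, every phase then varies by at most $2\pi$.

Call the intervals on which $\sin\beta_0\le|\sin\psi_N|\le\sin\beta_1$ \emph{gates}, and the intervals between them \emph{gaps}. In a gate, $u$ and hence $\sigma'$ have the sign of $\sin\psi_N$. By the last inequality in \eqref{eq:gates}, a complete traversal of a gate moves $\sigma$ in the direction of the traversal. Thus, modulo $2\pi$, the two gates in $(0,\pi)$ can be traversed only upward, and the two in $(\pi,2\pi)$ only downward. It follows that $\psi_N$ makes at most two complete traversals in total, so $N$ is locked.

Time now splits into at most three intervals, on each of which $\psi_N$ stays in one gap and its two adjacent gates. Let $P_i<P_N$. If the gap is centered at a multiple of $\pi$, we have already bounded the variation of $\psi_i$. If it is centered at $\pi/2$ modulo $2\pi$, then $u\ge w_N\sin\beta_0-W>0$. In that case $\psi_i$ cannot cross $-\pi/2+2\pi\mathbb Z$ downward. Also, $\psi_i-\psi_N$ cannot cross $2\pi\mathbb Z$ upward, because its derivative there is $(P_i-P_N)u+O(\eta)<0$. This bounds the motion of $\psi_i$ both ways. A gap centered at $-\pi/2$ is symmetric.
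\end{proof}

\section{Stability Analysis}\label{sec5}

\begin{theorem}\label{thm:main}
Consider the law \eqref{eq:law} under Assumption~\ref{as:cournot}, and let $\theta^\circ=Q^\circ w$.

\textup{(a)} If $N=2$, $c_1<c_2$ and
\begin{equation}\label{eq:window}
1\le\frac{\kappa_1}{\kappa_2}\le\frac{c_2}{c_1},
\end{equation}
then $\theta^\circ$ is high-gain stable on all of $\Omega$.

\textup{(b)} If $N\ge2$, $\kappa_1c_1=\dots=\kappa_Nc_N$ and $c_N\ge5\sum_{j<N}c_j$, then $\theta^\circ$ is high-gain stable on a neighborhood of $\theta^\circ$. One may take any set $\{V_0>v_*\}$, with $0\le v_*<1$, on which $\max_jP_j<\bar P$.
\end{theorem}

\begin{proof}
In case (a), put $v_*=0$. In case (b), a suitable $v_*$ exists because $P_j(\theta^\circ)=1<\bar P$. Given $\mathcal K$ and $\delta$, choose $v_*<v_0<v_1<1$ so that $V_0\ge v_0$ on $\mathcal K$, and so that $V_0\ge v_1^2$ implies $\|\theta-\theta^\circ\|\le\delta$. Choose $\epsilon>0$ so small that
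\[
\frac{v_0}{1+\epsilon}>v_*,\qquad \frac{v_1}{1+\epsilon}>v_1^2,\qquad
\frac{\Pi}{\Pi^\circ}>v_1\ \text{ whenever }\ \frac1{1+\epsilon}\le g\le1 .
\]
Our Lyapunov function is
\[
V=\min\{(1+\epsilon)R_1,\dots,(1+\epsilon)R_{N-1},\,R_N\}.
\]
Since $V_0\le V\le(1+\epsilon)V_0$, inequality \eqref{eq:ratchet} yields both conclusions of Definition~\ref{def:stable} for large $k$. By Lemma~\ref{lem:ratchet}, it remains to show that each firm attaining the minimum is rising wherever $v_0\le V\le v_1$.

The numbers $P_j$ are proportional to the $R_j$ and have weighted mean $g$. Thus, if $i<N$ attains the minimum, then $P_i<P_N$ and $P_i<g$. If $N$ attains it, then $P_N\le(1+\epsilon)g$.

\emph{Output at or below the monopoly level: $g\le1$.} A minimizing firm $i<N$ has $P_i<1$. If firm $N$ were minimizing with $P_N\ge1$, we would have $g\ge1/(1+\epsilon)$ and $V=R_N\ge\Pi/\Pi^\circ>v_1$, a contradiction. So Lemma~\ref{lem:row} applies to every minimizing firm.

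\emph{Output above the monopoly level: $g>1$.} In case (b), the claim follows from \eqref{eq:Mcournot} and Lemma~\ref{lem:many}.

In case (a), consider the matrix $M/p'$, with entries $\kappa_ic_j(\theta_i-h\delta_{ij})$. Its off-diagonal entries are positive, and its determinant is $\kappa_1\kappa_2c_1c_2h(h-Q)<0$. Put $D=\kappa_2c_2-\kappa_1c_1$. Condition \eqref{eq:window} says that $0\le D\le\kappa_2(c_2-c_1)$. For this matrix,
\begin{align*}
d_-&=(c_2-c_1)(\kappa_1\theta_1+\kappa_2\theta_2)-hD\ \ge\ \kappa_2(c_2-c_1)(Q-h)>0,\\
d_+&=(c_1+c_2)(\kappa_1\theta_1-\kappa_2\theta_2)+hD .
\end{align*}
By Lemma~\ref{lem:two}, firm $2$ is rising at every such point other than $\theta^*$. If firm $1$ is minimizing, then $P_1<P_2$, so $\theta_1<w_1Q$ and $\theta_2>w_2Q$. In particular $\theta\ne\theta^*$, and $d_+<(h-Q)D\le0$. Hence firm $1$ is rising by the same lemma.

It remains to treat firm $2$ at $\theta^*$. We apply Lemma~\ref{lem:nash} of the Appendix in the variables $-\theta$. There $M_{12},M_{21}>0$ and $M_{12}/M_{21}=\kappa_1c_2/(\kappa_2c_1)>1$. By log-concavity, $H_{ij}=\partial_j\partial_iJ_i(\theta^*)$ satisfies
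\[
H_{12}=H_{21}=\frac{(p')^2-pp''}{p'}\le0,\qquad H_{11}=H_{22}=H_{12}+p'<H_{12}.
\]
So $H$ is invertible, and \eqref{eq:window} gives $\kappa_1c_1|H_{12}|<-\kappa_2c_2H_{22}$. The lemma shows that firm $2$ is rising at $\theta^*$.
\end{proof}

The cartel point has a description that makes sense in other games. Let $D_c=\sum_jc_j\partial_j$. Then $D_cJ_i(\theta^\circ)=0$ for every $i$: to first order, no player benefits when all move together at their rate bounds. This is the first-order condition for Roemer's additive Kantian equilibrium \cite{Roemer}, with action $i$ measured in units of $c_i$. The next theorem does not use Assumption~\ref{as:cournot}.

\begin{theorem}\label{thm:local}
Let $N=2$ and $J_1,J_2\in C^2$. Suppose that, at a point $\theta^\circ$ and for $i=1,2$,
\[
D_cJ_i=0,\qquad D_c^2J_i<0,\qquad \partial_2J_1,\ \partial_1J_2>0,\qquad
\det\frac{\partial(D_cJ_1,D_cJ_2)}{\partial(\theta_1,\theta_2)}>0 .
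\]
Then $\theta^\circ$ is a strict local Pareto optimum. It is high-gain stable on a neighborhood provided that, at $\theta^\circ$,
\begin{equation}\label{eq:window2}
\frac{c_1\partial_1J_2}{c_2\partial_2J_1}<\frac{\kappa_1}{\kappa_2}<\frac{D_c^2J_2}{D_c^2J_1}.
\end{equation}
\end{theorem}

Unless its endpoints coincide, the interval in \eqref{eq:window2} is nonempty for one of the two labelings of the players.

\begin{proof}
The row sums $x_i=\kappa_iD_cJ_i$ of $M$ are local coordinates centered at $\theta^\circ$. Put $A_i=-\kappa_iD_c^2J_i(\theta^\circ)$ and $L=A_1x_2-A_2x_1$. Condition \eqref{eq:window2} says that $M_{12}>M_{21}$ and $0<A_1<A_2$. At $\theta^\circ$,
\[
D_cL=0,\qquad \partial_1L=c_2\det(\partial x/\partial\theta)>0,\qquad \partial_1J_1<0<\partial_1J_2 .
\]
Hence there are $\lambda_i>0$ such that the functions $u_i=\lambda_i(J_i-J_i(\theta^\circ))$ satisfy
\[
u_1=-L+o(\|x\|),\qquad u_2=L+o(\|x\|).
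\]
Let $V=\min\{u_1,u_2\}$. In a narrow cone about $\pm c$, the sum $u_1+u_2$ is negative to second order. Outside that cone, one $u_i$ is negative to first order. So $V$ has a strict local maximum at $\theta^\circ$, which proves the Pareto property. Restrict $\Omega$ to a small ball about $\theta^\circ$, and put $v_*=\max_{\partial\Omega}V<0$.

If $x_i<0$, player $i$ is rising by Lemma~\ref{lem:row}. Near $\theta^\circ$ the diagonal of $M$ is nonzero, and
\[
d_+=x_1-x_2,\qquad d_->0,\qquad \det M=x_1x_2-M_{21}x_1-M_{12}x_2 .
\]
Let $x\ne0$. If player $1$ is minimizing, then $L\ge-o(\|x\|)$. When $x_1\ge0$, this forces $x_2>x_1$, so $d_+<0$ and $\det M<0$. If player $2$ is minimizing, then $L\le o(\|x\|)$. When $x_2\ge0$, this forces $x_1>0$, so $\det M<0$. In both cases Lemma~\ref{lem:two} shows that the minimizing player is rising. Lemma~\ref{lem:ratchet}, with arbitrary $v_*<v_0<v_1<0$, gives high-gain stability on $\{V>v_*\}$.
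\end{proof}

\section{Oligopoly Examples}\label{sec6}

Both games below are quadratic and strictly diagonally dominant, so they belong to the class studied in \cite{ROKB}. Fix $c$ and $k$, and take $\omega_i=a_i\varpi$ with distinct positive rationals $a_i$. In the time $t/\varpi$, the law with zero offsets is \eqref{eq:orig} with frequencies $a_i\varpi^2$ and $\alpha_i=c_i^2/a_i$. Letting $\varpi\to\infty$ therefore gives practical convergence to the Nash equilibrium. Raising the gain at fixed large frequencies gives a different outcome.

\emph{Quantity competition.} Let $J_i=\theta_i(1-\theta_1-\theta_2)$, $c=(1,\,1.1)$ and $\kappa_1=\kappa_2$. The Nash outputs are $(1/3,1/3)$, with profits $1/9$ each. By Theorem~\ref{thm:main}(a), the high-gain limit from every point of $\Omega$ is $(5/21,\,11/42)$. The profits there are $5/42$ and $11/84$, both above $1/9$.

\emph{Price competition.} Let $J_i=\theta_i(1-\theta_i+\theta_j/2)$ for $j\ne i$, and $c=(2,3)$. The Nash prices are $(2/3,2/3)$. We have
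\[
D_cJ_1=2-\tfrac52\theta_1+\theta_2,\qquad D_cJ_2=3+\tfrac32\theta_1-5\theta_2 ,
\]
which vanish at $\theta^\circ=(13/11,\,21/22)$. Their Jacobian determinant is $11$, while $D_c^2J_1=-2$ and $D_c^2J_2=-12$. By Theorem~\ref{thm:local}, these higher prices are locally high-gain stable whenever $7/13<\kappa_1/\kappa_2<6$.

\section{Conclusion}\label{sec7}

The outcome of Nash equilibrium seeking with bounded update rates depends on whether the frequency or the gain dominates. In Cournot duopolies satisfying Assumption~\ref{as:cournot}, with $c_1<c_2$ and gains as in \eqref{eq:window}, high gain leads from every profitable initial state to a small neighborhood of the monopoly output, and the rate bounds fix the market shares. Theorems~\ref{thm:main}(b) and~\ref{thm:local} establish the same mechanism locally under their respective conditions.

The thresholds $\omega_0$ and $k_0$ are not explicit, and we have not shown that the gain conditions are necessary. Measurement noise and markets with three or more firms of comparable speed remain open. In particular, our theorems do not cover the four-firm example of \cite{ROKB}.

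\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}

\subsection*{Passage through the Nash Equilibrium}

At a Nash equilibrium, \eqref{eq:XY} has $a=b=0$. It is then Hamiltonian and has no barrier. We use the motion of $\theta$ itself: a falling phase pushes the actions into a region where the phase is trapped. Computing the energy change per revolution is the classical approach to separatrix crossing \cite{Neishtadt}. We prove the estimates directly, because we need them for every trajectory.

\begin{lemma}\label{lem:nash}
Let $N=2$. Suppose that $\partial_1J_1=\partial_2J_2=0$ and $M_{12}>M_{21}>0$ at $\theta^*$. Suppose also that $H=(\partial_j\partial_iJ_i(\theta^*))_{ij}$ is invertible and $\kappa_1c_1|H_{12}|<-\kappa_2c_2H_{22}$. Then player $2$ is rising at $\theta^*$.
\end{lemma}

\begin{proof}
Write $\psi=(X,Y)$, and suppose that Definition~\ref{def:rising} fails with $C=4\pi$ for every neighborhood. Then there is a sequence of solution segments of duration at most $1$, converging uniformly to $\theta^*$, along each of which $Y$ falls by $4\pi$. Since $k$ may be taken arbitrarily large for the given $\omega$, we can arrange that $k\to\infty$ and $\|\omega\|\le k^{1/8}$. Shorten each segment so that $Y$ stays between its initial and final values. All limits below are along this sequence or a subsequence, and constants do not depend on the segment.

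Use the local coordinates $y=J_2-J_2(\theta^*)$ and $z=\theta_2-\theta_2^*$. Let $y_0$ be the initial value of $y$, and put
\[
\varepsilon=k^{-7/8},\qquad \rho=\max\{|y_0|,k^{-1/2}\}.
\]
Then $\rho\to0$, and both $\varepsilon$ and $k\varepsilon^2$ are $o(\rho)$. The payoffs $(J_1,J_2)$ are also local coordinates. By the definition of $\psi$, increments within a segment therefore satisfy
\begin{equation}\label{eq:move}
y=y_0+o(\rho),\qquad \|\Delta\theta\|\le C|\Delta X|/k+o(\rho).
\end{equation}

In the time $d\tau=kM_{21}\,dt$, a segment has length $O(k)$. Equations \eqref{eq:XY} hold with errors $O(\varepsilon)$, where $q,a,b$ now depend on $\theta$. With $S=\|\sin\psi\|$ and $E$ as in \eqref{eq:E},
\begin{equation}\label{eq:Eprime}
E'=a\sin^2X-b\sin^2Y+O(\varepsilon S),\qquad z'=\frac{c_2\sin Y}{kM_{21}} .
\end{equation}
Up to errors $o(|y|+|z|)$, we have $a=a_1y+a_2z$ and $b=b_1y+b_2z$. Here $a_2=-\kappa_1c_1H_{12}/M_{12}$ and $b_2=-\kappa_2c_2H_{22}/M_{21}$, evaluated at $\theta^*$. The hypotheses give
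\[
q_*:=q(\theta^*)>1,\qquad a_1b_2\ne a_2b_1,\qquad b_2>q_*|a_2| .
\]

\emph{Step 1: the energy change between sections.} The limit flow is $X'=q_*\sin Y$, $Y'=\sin X$. Its saddle $(\pi,\pi)$ has energy $e_s=1-1/q_*$. Fix $\bar e\in(e_s,1+1/q_*)$. On the torus, each level $e\in[0,\bar e]$ meets $\Sigma=\{X\in2\pi\mathbb Z\}$ transversally at two points, exchanged by $\psi\mapsto-\psi$. Along the limit orbit from $\Sigma$ to its next intersection with $\Sigma$, define
\[
F(e)=\int\sin^2X\,d\tau,\qquad G(e)=\int\sin^2Y\,d\tau .
\]
At $e=e_s$, use an incoming separatrix followed by an outgoing one. By symmetry, the choice of branches does not matter.

Call the part of an actual solution between consecutive visits to $\Sigma$ a \emph{lap}. We claim that, uniformly for laps starting at energy $e\in[0,\bar e]$,
\begin{equation}\label{eq:lap}
\Delta E=aF(e)-bG(e)+o(\rho+|z|).
\end{equation}
Moreover, $E$ varies by $o(1)$ during such a lap, even an unfinished one.

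By \eqref{eq:move}, $\theta$ varies by $o(\rho)$ during a lap. If $e$ converges to a level other than $e_s$, the claim follows from \eqref{eq:Eprime} and continuous dependence over a bounded time. If $e\to e_s$, take a disk of small radius $r$ about the saddle, with unstable and stable eigencoordinates $\xi$ and $\zeta$. In this disk, almost everywhere,
\[
(|\xi|-|\zeta|)'\ge S/C-C\varepsilon,\qquad (\xi^2-\zeta^2)'\ge S^2/C-C\varepsilon^2 .
\]
Any visit to the disk thus has $\int S\,d\tau\le C(r+k\varepsilon)$ and $\int S^2\,d\tau\le C(r^2+k\varepsilon^2)$. It changes $E$ by at most $Cr^2(\rho+|z|)+o(\rho)$. The solution can therefore leave the disk only near an outgoing separatrix, and continuous dependence applies outside the disk. Letting $r\to0$ proves the claim. The same estimate for the limit flow shows that $F$ and $G$ are continuous at $e_s$.

For $0\le e\le e_s$, we have $|\cos Y|\le|\cos X|/q_*+1-1/q_*$ on the level curve. Squaring and using convexity gives $\sin^2X\le q_*\sin^2Y$, so $F\le q_*G$. Hence $\nu=b_2G-a_2F$ is positive on $[0,e_s]$. After decreasing $\bar e$, it is positive on $[0,\bar e]$. With $\mu=(a_1F-b_1G)/\nu$, equation \eqref{eq:lap} becomes
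\begin{equation}\label{eq:lap2}
\Delta E=-(\nu(e)+o(1))\big(z-\mu(e)y_0\big)+o(\rho).
\end{equation}

The function $\mu$ is not constant on $(0,e_s)$. To see this, write the level curve as a graph with $0<Y<\pi$, on which $\partial Y/\partial e=1/\sin Y$. Then $F=-\int_0^{2\pi}Y\cos X\,dX$ and $G=q_*^{-1}\int_0^{2\pi}\sin Y\,dX$. As $e\uparrow e_s$, the contributions near $(\pi,\pi)$ give
\[
\frac{dF}{de}=-\int_0^{2\pi}\frac{\cos X}{\sin Y}\,dX\to+\infty,\qquad
\frac{dG}{de}=\frac1{q_*}\int_0^{2\pi}\cot Y\,dX\to-\infty .
\]
Thus $G/F$ is not constant, and $\mu$ is a nondegenerate fractional linear function of $G/F$.

Fix $e_1\in(0,e_s)$ with $\mu(e_1)\ne\mu(e_s)$. The substitution \eqref{eq:sym}, combined with a sign change of $a,b,y,z$ and $E$, preserves the relations above and the fall of $Y$. We may therefore assume that
\begin{equation}\label{eq:sign}
\big(\mu(e_s)-\mu(e_1)\big)y_0\ge0 .
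\end{equation}
Put $z_s=\mu(e_s)y_0$.

\emph{Step 2: a fall of the phase displaces $z$.} After shifting $Y$ by a multiple of $2\pi$, there is a time interval $I$ on which $Y$ passes from $0$ to $-\pi$ within $[-\pi,0]$, and after which $Y$ reaches $-2\pi$. On $I$, the coordinate $z$ is nonincreasing, and $E$ passes from a negative value to at least $e_s-o(1)$.

Start from the last time in $I$ at which $E=e_1/2$. The next visit to $\Sigma$ has $E=e_1/2+o(1)$. Let $\tau_1\in I$ be the first subsequent visit with $E\ge e_1$. We claim that, for some fixed $\gamma>0$ and along a subsequence,
\begin{equation}\label{eq:push}
z(\tau_1)\le z_s-\gamma\rho .
\end{equation}

Suppose first that $|y_0|/\rho$ is bounded away from zero. The lap ending at $\tau_1$ raises $E$ from $e_1-o(1)$, so \eqref{eq:lap2} gives $z(\tau_1)\le\mu(e_1)y_0+o(\rho)$. Together with \eqref{eq:sign}, this proves \eqref{eq:push}.

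Otherwise we may assume $y_0=o(\rho)$, so that $\rho=k^{-1/2}$ and $z_s=o(\rho)$. Suppose that $z(\tau_1)\ge-2\gamma\rho$. Each of the laps before $\tau_1$ that raises $E$ then has $-2\gamma\rho\le z\le o(\rho)$, and it raises $E$ by at most $C\gamma\rho$. Such a lap is a full turn in $X$ with $\sin Y$ negative and bounded away from zero, so it lowers $z$ by at least $1/(Ck)$. There are thus at most $C\gamma\rho k$ of these laps. Their total contribution to $E$ is at most $C\gamma^2k\rho^2=C\gamma^2$. For small $\gamma$, this is less than the required rise $e_1/2-o(1)$. This proves \eqref{eq:push}.

\emph{Step 3: the phase is trapped.} Take $\eta>0$ so small that $e_1<e_s-\eta$, $e_s+\eta<\bar e$, and $|\mu(e)-\mu(e_s)|\le\gamma/4$ for $|e-e_s|\le\eta$. Let $\tau_2\in I$ be the first visit to $\Sigma$ after $\tau_1$ with $E\ge e_s-\eta$. By monotonicity, $z(\tau_2)\le z_s-\gamma\rho$.

Follow the solution after $\tau_2$ for as long as $z\le z_s-\gamma\rho/2$. By \eqref{eq:lap2}, every lap starting with $|E-e_s|\le\eta$ raises $E$ by at least $\rho/C$, with $C$ independent of $\eta$. So at most $C\eta/\rho+1$ laps can occur before $E$ exceeds $e_s+\eta$. After that, $E$ cannot return to $e_s+\eta/2$. Indeed, all but $o(1)$ of a descent through these regular levels would consist of complete laps, each of which raises $E$. While $E>e_s+\eta/2$, the phase $X$ cannot meet $\pi+2\pi\mathbb Z$, where $E\le1-1/q=e_s+o(1)$.

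It follows that $|X-X(\tau_2)|\le C\eta/\rho+C$. By \eqref{eq:move} and $k\rho^2\ge1$,
\[
|z-z(\tau_2)|\le C\eta\rho+o(\rho).
\]
For small $\eta$ this is less than $\gamma\rho/4$. Hence the condition $z\le z_s-\gamma\rho/2$ persists to the end of the segment, and $E\ge e_s-\eta-o(1)>0$ throughout. But $Y$ reaches $-2\pi$, where $E\le1/q-1<0$. This contradiction proves the lemma.
\end{proof}

\end{document}
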